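# A Short Proof of Hardness for Covering Linear Programming with Violations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Ahmed, Dey and Wolsey proved that minimizing a linear function over a system of covering constraints is strongly $\mathcal{NP}$-hard when up to $k$ of the constraints may fail and $k$ is part of the input. We prove their theorem by one direct reduction from vertex cover. We keep their constraint matrix, and replace their intermediate problem, two rounding procedures and Turing reduction with a counting argument of a few lines. The resulting instances have unit costs and a 0/1 matrix with at most two ones per row.

## 1 Introduction

In some linear programming models, a solution is acceptable as long as it meets all but a prescribed number of the constraints. When these are covering constraints, the model is known as a *covering-type $k$-violation linear program* (CKVLP) [5]:

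$$
\begin{aligned}
\min\quad & c^\top x\\
\text{s.t.}\quad & a_i^\top x\ge 1 \quad\text{for all but at most } k \text{ indices } i\in\{1,\dots,m\},\\
& x\in\mathbb{R}^n_+ .
\end{aligned}
\tag{1}
$$

The input consists of $c,a_1,\dots,a_m\in\mathbb{Q}^n_+$ and an integer $k\in\{0,\dots,m\}$. We write $A$ for the matrix with rows $a_i^\top$ and $e$ for the all-ones vector. The *decision version* of (1) asks, for a given $\eta\in\mathbb{Q}$, whether some feasible point has cost at most $\eta$.

One application, taken from [5], is portfolio selection. There $a_i$ lists the asset returns in the $i$-th sampled scenario, measured in units of a target return, and the investor may miss the target in $k$ scenarios. That model is (1) together with the budget constraint $e^\top x=1$.

Qiu, Ahmed, Dey and Wolsey [5, Theorem 1] established that CKVLP is strongly $\mathcal{NP}$-hard. The purpose of this note is to give a simpler proof. We first review the earlier arguments and prove the theorem (Section 2.1), using no outside result except the $\mathcal{NP}$-completeness of vertex cover. We then record three by-products of the reduction (Section 2.2), none of which is needed for the theorem.

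## 2 Hardness of Solving CKVLP

### 2.1 Computational Complexity

Amaldi and Kann [1] proved hardness results for satisfying as many relations as possible in a general linear system. Luedtke, Ahmed and Nemhauser [4] proved hardness for a chance-constrained model in which each scenario is a whole system of inequalities, whereas in (1) it is a single inequality.

The closest work is the original proof [5]. It reduces vertex cover to an intermediate problem in which every satisfied constraint earns a reward. Two iterative procedures then modify a solution of that problem, one to satisfy all edge constraints and the other to remove fractional coordinates. A second reduction decides the intermediate problem by solving $m+1$ instances of CKVLP. The use of vertex cover and the constraint matrix below are both due to [5].

Recently, Teh and Goldberg [6, Section 4.3] considered the problem of finding a lottery, that is, a point of the unit simplex, that violates few utility thresholds. With nonnegative utilities this amounts to the decision version of (1) with $c=e$ and $\eta=1$, so their reduction from hitting set offers another route to hardness. It encodes a hitting set by the coordinates that fall below the uniform lottery, and it prevents the set constraints from being violated by including $k+1$ copies of each.

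Our reduction needs no rounding, copied constraints or fractional encoding. We choose $k$ and the cost threshold to be tight simultaneously. The threshold then determines the support of the solution, and the support uses up every permitted violation. Tight budgets are a standard device in hardness proofs, and our contribution is the observation that this pair of budgets suffices for the matrix of [5]. We start from the following problem, which is $\mathcal{NP}$-complete [3].

> *Vertex Cover*: The input is a graph $G=(V,E)$ and an integer $q$ with $0\le q\le |V|$. Decide whether some set of at most $q$ vertices contains an endpoint of every edge.

**Theorem 1.** *CKVLP is strongly $\mathcal{NP}$-hard, even when $c=e$ and $A$ is a 0/1 matrix with at most two ones per row.*

*Proof.* Given $(G,q)$, let $n:=|V|$. Consider the instance of (1) with variables $x\in\mathbb{R}^V_+$, cost vector $c:=e$, violation limit $k:=n-q$, and constraints

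$$x_j\ge 1\qquad \forall\, j\in V, \tag{2}$$

$$x_i+x_j\ge 1\qquad \forall\, \{i,j\}\in E. \tag{3}$$

We claim that $G$ has a vertex cover of size at most $q$ if and only if this instance has a feasible point of cost at most $q$. The instance is built in polynomial time, and its coefficients, $k$ and $q$ are integers between $0$ and $n$, so the claim implies the theorem.

($\Rightarrow$) Enlarge the cover to exactly $q$ vertices. Its incidence vector has cost $q$, satisfies all of (3), and violates exactly $n-q=k$ of the constraints (2).

($\Leftarrow$) Let $x$ be feasible with $e^\top x\le q$. At most $n-q$ of the $n$ constraints (2) fail, so there is a set $S$ of $q$ vertices with $x_j\ge1$ for all $j\in S$. These coordinates alone cost at least $q$, so $x_j=0$ for all $j\notin S$. Hence $x$ violates $n-q=k$ of the constraints (2), and must therefore satisfy all of (3). Since $x$ vanishes outside $S$, every edge has an endpoint in $S$. □

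### 2.2 Consequences of the Reduction

The same construction applies to the portfolio model, to dense matrices with nearly equal entries, and to the dependence of the running time on $k$.

**Corollary 2.**

*(i) If the constraint $e^\top x=1$ is added to (1), then deciding feasibility is strongly $\mathcal{NP}$-hard.*

*(ii) For every fixed $\delta>0$, CKVLP is strongly $\mathcal{NP}$-hard even when $c=e$, all entries of $A$ are positive, and the largest entry is at most $1+\delta$ times the smallest.*

*(iii) The decision version of CKVLP is W[1]-hard with parameter $k$, even under the restrictions in Theorem 1.*

*Proof.* Write the constraints (2)–(3) as $a_i^\top x\ge1$ for $i=1,\dots,m$, and keep $k=n-q$.

(i) We may assume $q\ge1$, since vertex cover is trivial for $q=0$. The proof of Theorem 1 shows that a cover of size at most $q$ exists if and only if some feasible point has cost exactly $q$. Substituting $x=qy$ gives the budget constraint $e^\top y=1$ and the covering constraints $(qa_i)^\top y\ge1$, whose coefficients lie in $\{0,q\}$.

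(ii) Fix an integer $M\ge1/\delta$ and replace the $i$-th constraint by

$$(a_i+Me)^\top x\ge 1+Mq. \tag{4}$$

When $e^\top x=q$, inequality (4) is equivalent to $a_i^\top x\ge1$, so the implication ($\Rightarrow$) still holds. When $e^\top x\le q$, it implies $a_i^\top x\ge1$, so ($\Leftarrow$) still holds. Dividing (4) by $1+Mq$ gives an instance of (1) in which each matrix entry is $M/(1+Mq)$ or $(M+1)/(1+Mq)$. The ratio of these values is at most $1+\delta$, and their numerators and denominators are $O(n)$.

(iii) By taking complements, $G$ has an independent set of size at least $k$ if and only if it has a vertex cover of size at most $n-k$. The construction therefore reduces the independent set problem to CKVLP without changing $k$. Deciding whether a graph has an independent set of size $k$ is W[1]-hard with parameter $k$ [2]. □

For the lottery model, parameterized hardness in the number of violations already appears in [6]. Part (iii) obtains such hardness for covering constraints with at most two variables each.

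## 3 Concluding Remarks

The strong $\mathcal{NP}$-hardness of CKVLP follows from a single many-one reduction with one variable per vertex and one constraint per vertex and per edge. With $n-q$ violations allowed, the feasible points of cost at most $q$ are precisely the incidence vectors of the vertex covers of size $q$. No fractional point meets the cost threshold, which is why the rounding arguments of [5] can be dropped.
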